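# Graphical models for utilities of finite rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional probabilistic independence, additive independence and utility independence all imply that certain matrices have rank one or two. We determine the functional form that follows from an arbitrary bound *r* on these ranks across the separators of a graph. Under a regularity condition, which for *r* = 1 amounts to positivity, the function is a product of clique potentials with values in a commutative algebra of dimension at most *r*, once at most 3(*r* − 1) attributes and their neighbors are fixed. It is then built from additive and multiplicative decompositions over the cliques.

The number of exceptional attributes is optimal up to a constant factor. Regularity is unnecessary for graphs without edges, but cannot be dropped in general. If rank *r* is attained persistently in two distant parts of the graph, there are no exceptional attributes and the algebra is unique. These results extend the Hammersley–Clifford theorem and Keeney's theorem to every finite rank. They also identify the utilities whose expectation can be carried through a probabilistic join tree at bounded extra cost.

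## 1 Introduction

Two functional forms dominate the theory of structured utility: sums and products. Keeney [Kee74] showed that mutual utility independence forces one of the two. Bacchus and Grove [BG95] showed that conditional additive independence along a graph is equivalent to a sum over its cliques, in parallel with the Hammersley–Clifford product for probabilities [HC71, Gri73]. Sums and products are also the forms that influence diagram algorithms exploit [TS90].

Bacchus and Grove left two related questions open:

- Can utility independence be given a graphical model whose nodes are single attributes, and which can be used together with a probabilistic network?
- How exactly does the independence structure of a utility, and its relation to that of the probability, determine the cost of computing expected utility?

Behind both is the question of whether sums and products are the whole story. Weaker notions of independence might lead to quite different forms that are just as useful.

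We study all of these weaker notions that bound a rank. Fix the attributes in a separator of a graph, and write the utility as a matrix whose rows and columns are indexed by the two sides. The classical assumptions make this matrix have rank at most two. A general bound *r* is essentially the finite-degree utility independence of Fishburn and Farquhar [FF82]. It also says exactly that *r* numbers per separator value suffice as a message in an expected utility computation.

Our main result is that such a bound forces the form

$$u(x)=\lambda\Big(\prod_C a_C(x_C)\Big),$$

where $C$ ranges over cliques, the potentials $a_C$ take values in a commutative algebra of dimension at most $r$, and $\lambda$ is linear. Every such function with invertible potentials is a short sum of terms, each of them a product over cliques times a polynomial in sums over cliques. In this sense no third kind of decomposition appears at any finite rank.

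We prove three versions. Theorem 3.3 holds on every graph, for regular utilities, away from the neighborhoods of $3(r-1)$ attributes. Theorem 3.5 removes the regularity condition when the graph has no edges, which is Keeney's setting. Theorem 3.6 is an exact equivalence, with no exceptional attributes and a unique algebra. Its case $r=1$ is the Hammersley–Clifford theorem, and its case $r=2$ gives an answer to the first question above. Section 3.1 addresses the second.

Earlier graphical models for utility are additive [BG95, GP04], multiplicative [LS99], or directed models of ordinary utility independence [EW08, LS17]. Work on higher degrees of dependence treats two attributes [FF82], or one attribute at a time, which leaves exponentially many coefficients [Bel79, TN83].

The closest mathematical results concern graphs without edges, where our matrices are the flattenings of a tensor. Landsberg and Manivel [LM04] characterized flattening rank two. For general rank, Draisma and Kuttler [DK14] proved finiteness theorems for the defining equations, which do not give a product form. Tensors with low-rank flattenings and products of commuting matrices are compared, as models of computation, in [RT22]. On graphs, Anandkumar et al. [AHHK12] use the rank bound to learn a distribution that is assumed to be a mixture of Markov fields. We go in the converse direction and derive the representation from the bound. We know of no earlier theorem that does so for general $r$.

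Section 2 gives definitions and standard tools. Section 3 contains the results, and Section 4 lists what remains open.

## 2 Preliminaries

**Notation:** $V$ is a set of $n$ attributes, and $G$ is an undirected graph on $V$. Attribute $v$ has a nonempty domain $D_v$, and $D_S=\prod_{v\in S}D_v$. In particular $D_\emptyset$ is a single point. A *state* is an element of $D_V$. A utility is a function $u:D_V\to\mathbb R$, which we assume is not identically zero.

Two sets of attributes are *apart* if they are disjoint and no edge joins them, that is, if the remaining attributes separate them. We write $\partial S$ for the set of neighbors of $S$ outside $S$, and $\bar S=S\cup\partial S$. Cliques need not be maximal. Once a reference state $e$ has been chosen, an attribute omitted from an argument list has its value in $e$.

**Definition 2.1:** Let $A,B$ be apart and let $x$ be a state. The *table* $u[A,B\mid x]$ is the matrix with rows $a\in D_A$, columns $b\in D_B$, and entries $u(a,b,x_{V-A-B})$. The *rank of $u$ on $G$* is the supremum of the ranks of its tables. ∎

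Rank at most $r$ means that, with the separator fixed, the conditional utility functions for $A$ are all linear combinations of at most $r$ of them. Adding a constant to $u$ changes the rank by at most one. The degree of [FF82] also differs from the rank of the corresponding table by at most one.

**Example 2.2:** A probability function has rank one on $G$ exactly when it satisfies the global Markov property. Conditional additive independence says that a table has the form $f(b)+h(a)$. Conditional utility independence of $A$ from $B$ says that it has the form $f(b)+g(b)h(a)$ with $g>0$ [KR76]. Both give rank at most two.

Now let total wealth $w$ be a sum over cliques, and let $u=w-\exp(-w)$, one of Bell's one-switch utilities [Bel88]. In general neither independence condition holds for $u$, but its rank is at most three. ∎

An *algebra* will mean a finite-dimensional, associative, commutative real algebra with identity, unless we say otherwise.

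**Definition 2.3:** A *factorization* of $u$ on $G$ over an algebra $R$ consists of a linear map $\lambda:R\to\mathbb R$ and a potential $a_C:D_C\to R$ for each clique $C$, such that

$$u(x)=\lambda(U(x)),\qquad U(x)=\prod_C a_C(x_C).$$

Its *dimension* is $\dim R$. It is *invertible* if all values of the potentials are invertible in $R$. ∎

Products over cliques are the case $R=\mathbb R$. Sums over cliques are the case $R=\mathbb R[\epsilon]/(\epsilon^2)$ with $a_C=1+f_C\epsilon$, as in the expectation semiring [Eis02]. Mixtures of $r$ positive Markov fields use $R=\mathbb R^r$. Taking direct products and tensor products of algebras shows that dimensions add under sums of functions and multiply under products.

**Proposition 2.4:** *Suppose $u$ has a factorization of dimension $r$. Then its rank on $G$ is at most $r$. If the factorization is invertible, then*

$$u(x)=\sum_j\Big(\prod_C m_{jC}(x_C)\Big)\,Q_j\big(s_{j,1}(x),\dots,s_{j,r_j-1}(x)\big),$$

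*where $\sum_j r_j=r$, each $Q_j$ is a polynomial of degree less than $r_j$, and each $s_{j,l}$ is a sum of functions of cliques. The ingredients may be complex.*

**Proof:** If $A,B$ are apart, no clique meets both. Their table therefore has the form $\lambda(p(a)q(b))$ with $p(a),q(b)\in R$, and has rank at most $r$.

The algebra $R\otimes\mathbb C$ is a product of local algebras, of dimensions $r_j$ say. The maximal ideal of the $j$th has dimension $r_j-1$, and its $r_j$th power is zero. In that factor an invertible potential is $m_{jC}\exp(\nu_{jC})$, with $m_{jC}$ a scalar and $\nu_{jC}$ in the maximal ideal. Let the $s_{j,l}$ be the coordinates of $\sum_C\nu_{jC}$, and expand the exponential of this sum. ∎

Each polynomial factor here has a generalized additive decomposition in the sense of [BG95], over unions of fewer than $r_j$ cliques.

We need two standard facts. The first is the inversion argument behind the Hammersley–Clifford theorem [Gri73]. If $y$ is an assignment and changes to it are specified on disjoint sets $S$ and $T$, we write $y^S$, $y^T$ and $y^{ST}$ for the results of making the first change, the second, and both.

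**Lemma 2.5:** *Let $F\subseteq V$, fix a reference state, and let $U$ map $D_F$ to an abelian group. Suppose that $U(y)U(y^{ij})=U(y^i)U(y^j)$ for all $y$ and all changes at distinct nonadjacent $i,j\in F$. Then $U=\prod_C a_C$ over the cliques $C\subseteq F$, where*

$$a_C(y_C)=\prod_{S\subseteq C}U(y_S)^{(-1)^{|C-S|}}.$$

**Proof:** Define $a_C$ in this way for every $C\subseteq F$. By Möbius inversion the product of all of them is $U$. If $C$ contains nonadjacent $i,j$, the factors of $a_C$ cancel in groups of four. ∎

**Lemma 2.6:** *Suppose a matrix has rank at most $k$, and some set of rows meets some set of columns in a submatrix of rank $k$. Then these rows and columns determine the matrix. In particular, if $H$ is an invertible $k\times k$ matrix and $\left(\begin{smallmatrix}H&J\\ L&X\end{smallmatrix}\right)$ has rank $k$, then $X=LH^{-1}J$.*

**Proof:** Choose an invertible $k\times k$ submatrix of the intersection. Its Schur complement must vanish. ∎

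## 3 Independence of Finite Rank

We now prove converses to Proposition 2.4. Some hypothesis is needed even at rank one, because a Markov field with zeros need not factorize [Mou74]. Positivity says that the $1\times1$ tables have the same rank at all states. The following condition asks this of every table.

**Definition 3.1:** A utility is *regular* on $G$ if, for all $A,B$ that are apart, the rank of $u[A,B\mid x]$ does not depend on $x$. We then denote this rank by $\rho(A,B)$. ∎

At rank one, regularity just means that $u$ has no zeros. For finite domains and a fixed algebra, almost every choice of $\lambda$ and potentials gives a regular utility. Indeed, almost every choice gives each table its largest possible rank, and relabeling attribute values shows that this rank is the same at all states.

Our method is to use one table to observe the attributes far from it. They turn out to act on the table by invertible matrices. Extracting commuting matrices, or an algebra, from a nonsingular slice is a familiar device for tensors and moment matrices [Str83, LM09, BL16]. Our task is to produce such a slice from the rank bound alone, using few attributes and respecting the graph.

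**Lemma 3.2:** *Let $A,B$ be apart, and put $P=A\cup B$ and $F=V-\bar P$. Fix a reference state $e$, and consider only states that agree with $e$ on $\partial P$. Suppose that, at all these states, the table of $(A\cup I,B\cup J)$ has rank $k\ge1$ whenever $I,J\subseteq F$ are apart and $|I|,|J|\le1$.*

*Write $u[A,B\mid e]$ in any way as $\alpha(a)^{\mathsf T}\beta(b)$, with $\alpha(a),\beta(b)\in\mathbb R^k$. Then there are unique invertible matrices $M(y)$, for $y\in D_F$, such that*

$$u(a,b,y)=\alpha(a)^{\mathsf T}M(y)\beta(b).\tag{1}$$

*The matrix $M(e)$ is the identity. Whenever $S,T\subseteq F$ are apart,*

$$M(y^{ST})=M(y^S)\,M(y)^{-1}M(y^T),\tag{2}$$

*and in particular*

$$M(y_S,y_T)=M(y_S)M(y_T)=M(y_T)M(y_S).\tag{3}$$

*Finally, for $S\subseteq F$, the rank of $u[P,S\mid y]$ is the dimension of the span of the matrices obtained from $M(y)$ by varying $y_S$.*

**Proof:** Stacking the tables $u[A,B\mid y]$ over all values of one attribute $i\in F$ gives a table of $(A\cup\{i\},B)$. The stack and each of its layers have rank $k$, so all layers have the same row space. Changing one attribute at a time, we see that the row space of $u[A,B\mid y]$ does not depend on $y$. The same holds for the column space. The components of $\beta$ and of $\alpha$ are bases of these two spaces. This gives (1), with $M(y)$ unique and invertible.

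The values of $\alpha$ span $\mathbb R^k$, as do those of $\beta$. So the linear map $X\mapsto(\alpha(a)^{\mathsf T}X\beta(b))_{a,b}$ is injective, which proves the last assertion.

Let $i,j\in F$ be distinct and nonadjacent. The table of $(A\cup\{i\},B\cup\{j\})$ has rank $k$. Since the values of $\alpha$ and $\beta$ span, so does the matrix

$$\begin{pmatrix}M(y)&M(y^j)\\ M(y^i)&M(y^{ij})\end{pmatrix}.$$

By Lemma 2.6,

$$M(y^{ij})M(y^j)^{-1}=M(y^i)M(y)^{-1}.$$

Thus the ratio $M(y^i)M(y)^{-1}$ caused by a change at $i$ is unaffected by changes at attributes apart from $i$. Now $M(y^S)M(y)^{-1}$ is a telescoping product of such ratios with $i\in S$. It is therefore unaffected by changes on $T$, which is (2). Taking $y=e$, and also exchanging $S$ and $T$, gives (3). ∎

The lemma does not say that matrices belonging to the same attribute, or to adjacent attributes, commute. Nor does it bound by $r$ the dimension of the algebra they generate. A third small set of attributes supplies both facts, and gives our first main result.

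**Theorem 3.3:** *Let $u$ be regular and of rank at most $r$ on $G$. There is a set $K$ of at most $3(r-1)$ attributes with the following property. For each value of $x_{\partial K}$ there are an algebra $R$ of dimension at most $r$, invertible potentials $a_C$, and linear maps $\lambda_{x_K}:R\to\mathbb R$, such that*

$$u(x)=\lambda_{x_K}\Big(\prod_{C\subseteq V-\bar K}a_C(x_C)\Big),$$

*where $C$ ranges over cliques. The algebra and the potentials do not depend on $x_K$.*

**Proof:** The function $\rho$ is monotone in both arguments, and $\rho(\emptyset,\emptyset)=1$.

**Choosing $K$:** Start with $A=B=\emptyset$. As long as it is possible to increase $\rho(A,B)$, add at most one attribute to $A$ and at most one to $B$, taking them from outside $\overline{A\cup B}$ and keeping the two sets apart. This stops after at most $r-1$ steps. Put $P=A\cup B$ and $F=V-\bar P$. By regularity, the hypothesis of Lemma 3.2 now holds for every reference state.

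Next start with $S=\emptyset$, for which $\rho(P,S)=1$. As long as some $i\in F-\bar S$ satisfies $\rho(P,S\cup\{i\})>\rho(P,S)$, add it to $S$. This also stops after at most $r-1$ steps. Let $K=P\cup S$, and put $Y=V-\bar K=F-\bar S$.

**Constructing $R$:** Choose a reference state $e$ with the prescribed values on $\partial K$. Note that $\partial P\subseteq\partial K$. Let $M$ be given by Lemma 3.2. For $y\in D_Y$, define

$$W(y)=\operatorname{span}\{M(s,y):s\in D_S\},\qquad W=W(e).$$

Each $W(y)$ has dimension $\rho(P,S)\le r$. For $i\in Y$, the sum of the spaces $W(y)$ over all values of $y_i$ has dimension $\rho(P,S\cup\{i\})$, which equals $\rho(P,S)$. So $W(y)$ does not depend on $y_i$, and hence $W(y)=W$ for all $y$.

The sets $S$ and $Y$ are apart. By (3), each $M(y)$ commutes with every element of $W$, and

$$W\,M(y)=W(y)=W.$$

Let $R$ be the span of the identity and all products of the matrices $M(y)$, $y\in D_Y$. Then $WR\subseteq W$. Since $W$ contains the identity, $R\subseteq W$. It follows that $\dim R\le r$. It also follows that the generators $M(y)$ commute with all of $R$, so $R$ is commutative.

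**Factorizing:** The inverse of $M(y)$ is a polynomial in $M(y)$, and so lies in $R$. By (2), Lemma 2.5 applies to $M$ on $D_Y$, and gives $M(y)=\prod_{C\subseteq Y}a_C(y_C)$. By (1) and (3),

$$u(a,b,s,y)=\alpha(a)^{\mathsf T}M(s)M(y)\beta(b).$$

So we may take $\lambda_{(a,b,s)}(X)=\alpha(a)^{\mathsf T}M(s)X\beta(b)$. ∎

The bounds depend neither on the number of attributes nor on the domains. For finite domains the exceptional attributes can be absorbed into a larger algebra. For analytic utilities, regularity need not be assumed.

**Corollary 3.4:** *Let $u$ have rank at most $r$ on $G$.*

*(a) If $u$ is regular, every domain has at most $d$ values, and every attribute has at most $\Delta$ neighbors, then $u$ has a factorization on $G$ of dimension at most $r\,d^{3(r-1)(\Delta+1)}$.*

*(b) If the domains are open intervals and $u$ is real analytic, there is a set $K$ of at most $3(r-1)$ attributes with the following property. For each $x_{\bar K}$ in a dense open set, $u(x_{\bar K},\cdot)$ has an invertible factorization of dimension at most $r$, valid on a dense open set.*

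**Proof:** (a) Write $u=\sum_{w\in D_{\bar K}}\mathbf 1[x_{\bar K}=w]\,u(w,\cdot)$. Each indicator has a factorization of dimension one, and each $u(w,\cdot)$ has one of dimension at most $r$.

(b) Minors are analytic, so there is a dense open set of states at which every table has its maximum rank. Restricting rows and columns to open boxes does not lower a rank, by the identity theorem. Each of these states therefore lies in an open box on which $u$ is regular. All the boxes have the same function $\rho$, so we can use the same $K$ for all of them.

Apply the preceding proof on such a box, and fix $x_{\bar K}$. The entries of $M(y)$ are fixed linear combinations of values of $u$, so they extend analytically to all $y\in D_Y$. The relations $M(y)\in R$ and $u=\lambda_{x_K}(M(y))$ persist. So does $M=\prod a_C$, on the dense open set where $M(y_T)$ is invertible for all $T\subseteq Y$. ∎

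When $G$ has no edges, the rank bound concerns every division of the attributes into two groups. This is the analog of mutual utility independence. Here we can replace attribute values by generic linear combinations of values, and so obtain regularity without assuming it.

**Theorem 3.5:** *Let $u$ be any utility, on arbitrary domains, of rank at most $r$ on the graph without edges. There are a set $K$ of at most $3(r-1)$ attributes, an algebra $R$ of dimension at most $r$, maps $a_v:D_v\to R$, and linear maps $\lambda_{x_K}$, such that at every state*

$$u(x)=\lambda_{x_K}\Big(\prod_{v\notin K}a_v(x_v)\Big).$$

*Moreover, $u$ has a factorization over all $n$ attributes of dimension at most $r^3\,8^{r-1}$.*

**Proof:** For each $v$, choose a finite set $D'_v\subseteq D_v$ that indexes a basis for the rows of the table of $(\{v\},V-\{v\})$. Let $\phi_v(x_v)\in\mathbb R^{D'_v}$ be the coordinates of row $x_v$ in this basis. Expanding one attribute at a time gives $u(x)=T\big((\phi_v(x_v))_{v\in V}\big)$, where $T$ is the multilinear extension of the restriction of $u$ to $\prod_vD'_v$.

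The table of $T$ for $(A,V-A)$ is obtained from that of $u$ by taking linear combinations of rows and of columns. Every other table of $T$ is a submatrix of one of these. Hence $T$ has rank at most $r$.

Since $T$ is a polynomial, the argument of Corollary 3.4(b) shows that it is regular on some product of open boxes $O_v\subseteq\mathbb R^{D'_v}$. Apply Theorem 3.3 there. As $\partial K=\emptyset$, we obtain a single algebra and a single set of potentials. Choose a basis of $\mathbb R^{D'_v}$ inside each $O_v$. Redefine $a_v$ by linear extension from this basis, and $\lambda_{x_K}$ by multilinear extension. The formula for $T$ is now an identity between multilinear functions that holds on bases, so it holds everywhere. Composing with the $\phi_v$ proves the first claim.

For the second claim, put $\Pi(y)=\prod_{v\notin K}a_v(y_v)$. Choose $y^1,\dots,y^m$, with $m\le r$, so that the $\Pi(y^j)$ form a basis for the span of the values of $\Pi$. Extend the coordinate functionals of this basis to linear maps $\mu_j$ on $R$. Then

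$$u(x_K,y)=\sum_{j=1}^m u(x_K,y^j)\,\mu_j(\Pi(y)).$$

It now suffices to factorize each nonzero $t=u(\cdot,y^j)$ in dimension at most $r2^{|K|}$.

We use the standard apolar construction. Let $\mathcal Q$ be the commutative algebra, possibly of infinite dimension, whose basis is the set of assignments to subsets of $K$. The product of two assignments is their union if they concern disjoint sets, and is zero otherwise. Define a linear map $\tau$ to equal $t$ on complete assignments and zero on the others. Then $t(x_K)$ is $\tau$ of the product of the single-attribute assignments in $x_K$.

This formula passes to the quotient by the ideal $\{q:\tau(q\mathcal Q)=0\}$. In the quotient, the assignments to a given $S\subseteq K$ span a space whose dimension is the rank of the table of $t$ for $(S,K-S)$. That rank is at most $r$. Summing over $S$ gives the bound. ∎

In the terminology of [RT22], real read-once oblivious branching programs of width $r$ in every order thus have commutative programs of width $2^{O(r)}$, whatever the number of variables.

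We return to general graphs. The attributes in $K$ were exceptional because we used them to observe the others. With two distant tables of full rank, each can observe the attributes of the other. This yields an exact equivalence, in which regularity is replaced by a condition on just those two tables.

**Theorem 3.6:** *For $t=1,2$, let $A_t,B_t$ be apart, and put $P_t=A_t\cup B_t$. Suppose that $\bar P_1$ and $\bar P_2$ are apart, and that both tables $u[A_t,B_t\mid e]$ have rank $r\ge1$ at some state $e$. The following are equivalent.*

*(a) The rank of $u$ on $G$ is $r$, and for $t=1,2$ the table $u[A_t,B_t\mid x]$ has rank $r$ whenever $x$ agrees with $e$ on $\partial P_t$.*

*(b) $u$ has an invertible factorization on $G$ of dimension $r$.*

*If the factorization is normalized so that $U(e)=1$, then $(R,\lambda,U)$ is unique up to isomorphism.*

**Proof:** Assume (b). The rank is at most $r$ by Proposition 2.4. With $\partial P_t$ fixed, the $t$th table has the form $\lambda(p(a)q(b)\gamma(x))$. Here $p$ and $q$ collect the potentials of cliques meeting $A_t$ and $B_t$, and $\gamma(x)$ is the invertible product of the rest. Rank $r$ at $e$ forces the values of $p$ to span $R$, and likewise those of $q$. It also forces the form $(X,X')\mapsto\lambda(XX')$ to be nondegenerate. The rank is then $r$ for every invertible $\gamma(x)$, which proves (a).

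Now assume (a), and put $F_t=V-\bar P_t$. Lemma 3.2 applies to both pairs with $k=r$. It gives $\alpha_t$, $\beta_t$, and matrices $M_t$ on $D_{F_t}$. The span $W_t$ of the values of $M_t$ has dimension equal to the rank of $u[P_t,F_t\mid e]$, which is at most $r$.

**The algebra:** Put $R=W_1$ and $\lambda(X)=\alpha_1(e)^{\mathsf T}X\beta_1(e)$. For $a\in D_{A_2}$ and $b\in D_{B_2}$, put $p(a)=M_1(a)$ and $q(b)=M_1(b)$. By (3),

$$p(a)q(b)=q(b)p(a)=M_1(a,b)\in R.$$

The table $u[A_2,B_2\mid e]$ is $\lambda(p(a)q(b))$, and it has rank $r$. So $\dim R=r$, and the values of $p$ span $R$, as do those of $q$. The displayed equation now shows that $R$ is a commutative algebra. The form $\lambda(XX')$ is nondegenerate on it.

The same argument, with the pairs exchanged, shows that $\dim W_2=r$ and that $W_2$ is spanned by the $M_2(c)$ with $c\in D_{A_1}$.

**Matching the two descriptions:** In Lemma 3.2 for the second pair, we may take $\beta_2(b)=q(b)$, and take $\alpha_2(a)^{\mathsf T}$ to be the functional $X\mapsto\lambda(p(a)X)$. Then $M_2(y)$ is the unique linear operator on $R$ such that

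$$u(a,b,y)=\lambda\big(p(a)\cdot M_2(y)[q(b)]\big),\qquad y\in D_{F_2}.\tag{4}$$

For $c\in D_{A_1}$, nondegeneracy gives an element $\sigma(c)\in R$ with

$$\lambda(\sigma(c)X)=\alpha_1(c)^{\mathsf T}X\beta_1(e)\quad\text{for all }X\in R.\tag{5}$$

By (1), $u(c,a,b)=\lambda(\sigma(c)p(a)q(b))$. So $M_2(c)$ is multiplication by $\sigma(c)$. These operators span $W_2$. Hence the $\sigma(c)$ span $R$, and every $M_2(y)$ is multiplication by an invertible element of $R$. We identify $M_2(y)$ with that element.

Let $Z=F_1\cap F_2$, which is apart from both $P_1$ and $P_2$. For $z\in D_Z$, (1) and (3) give $u(a,b,z)=\lambda(p(a)q(b)M_1(z))$. Comparing with (4), we get $M_1(z)=M_2(z)$.

**Extending to all states:** Write a state as $(x_1,z,x_2)$ with $x_t\in D_{\bar P_t}$, and define

$$U(x_1,z,x_2)=M_2(x_1,z)\,M_1(z)^{-1}M_1(z,x_2).\tag{6}$$

By (2) and Lemma 2.5, each of the three factors is a product of invertible clique potentials. So is $U$. It remains to prove that $u=\lambda\circ U$.

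Fix $z$, and compare the tables of these two functions for $(\bar P_1,\bar P_2)$. Both have rank at most $r$.

- On a row where $x_1$ differs from $e$ only by $c\in D_{A_1}$, equation (3) gives $U=\sigma(c)M_1(z,x_2)$. The tables agree there by (5) and (1).
- On a column where $x_2$ differs from $e$ only by $a\in D_{A_2}$, equation (3) gives $U=p(a)M_2(x_1,z)$. The tables agree there by (4).

These rows and columns meet in the matrix $\lambda(\sigma(c)p(a)M_1(z))$, which has rank $r$. By Lemma 2.6 the tables are equal. This proves (b).

**Uniqueness:** Let $(R',\lambda',U')$ be any normalized factorization as in (b). For $y\in D_{F_1}$, the first table is $\lambda'(U'(x_{A_1})U'(x_{B_1})U'(y))$. By the uniqueness in Lemma 3.2, $M_1(y)$ is the matrix of multiplication by $U'(y)$ in a fixed basis of $R'$. Sending each element of $R'$ to its multiplication matrix is an injective homomorphism $\theta$. Its image contains $R$, and so equals $R$.

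We have $\lambda'=\lambda\theta$, because both take the value $u(y)$ on the spanning elements $U'(y)$. Equation (4) then gives $\theta U'=M_2$ on $D_{F_2}$. No clique meets both $\bar P_1$ and $\bar P_2$, so

$$U'(x_1,z,x_2)=U'(x_1,z)\,U'(z)^{-1}U'(z,x_2).$$

By (6), $\theta U'=U$. ∎

For $r=1$, take all four sets to be empty. The theorem then says that a function without zeros has rank one exactly when it is a product over cliques. This is the Hammersley–Clifford theorem. For $r=2$ we obtain Markov networks for utility independence, with a functional form that can be read from the cliques.

**Corollary 3.7:** *Let the domains be finite. Suppose that, whenever $A$ and $B$ are apart, $A$ is utility independent of $B$ given the other attributes. Suppose also that $u$ depends on each of four attributes whose pairwise distances in $G$ are at least four. Then*

$$u=\sum_C f_C(x_C)\qquad\text{or}\qquad u=c+\prod_C f_C(x_C)$$

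*for some real functions $f_C$ and some constant $c$.*

**Proof:** Every table has the form $f(b)+g(b)h(a)$ with $g>0$. Taking $A=\{v\}$ and $B=V-\bar A$ shows that whether $u$ varies with $x_v$ depends only on the values of the neighbors of $v$. So we can choose $e$ at which $u$ varies with each of the four attributes $i,j,i',j'$.

Consider a table of $(\{i\},\{j\})$ with the neighbors set as in $e$. Here $h$ is not constant, and $f,g$ are not both constant. The corresponding table of $u+c$ has rank two unless $f+c$ is a multiple of $g$, which happens for at most one $c$. The same holds for $i',j'$. After adding a suitable constant to $u$, we can therefore apply Theorem 3.6 with $r=2$. Normalize so that $U(e)=1$, and take the potentials given by Lemma 2.5. For each of the four attributes $v$, the elements $U(x_v)$ span $R$.

Let $S$ contain one of the four attributes and be apart from another, say $v$. The columns of $u[S,\{v\}\mid e]$ span the two-dimensional space of linear functions of $U(x_S)$. By utility independence, this space lies in the span of $1$ and one other function. So it contains $1$, and there is a linear map $\chi_S$ with $\chi_S(U(x_S))=1$ for all $x_S$.

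The map $\chi_S$ is determined by any one of the four attributes that $S$ contains. Taking $S$ to be each pair of them shows that all the $\chi_S$ equal a single map $\chi$. Taking $S=\{i,j\}$ gives

$$\chi\big(U(x_i)U(x_j)\big)=1=\chi(U(x_i))\,\chi(U(x_j)),$$

so $\chi$ is an algebra homomorphism. A clique meets at most one of the four closed neighborhoods, and hence lies in some set $S$ of the kind considered. Thus $\chi(a_C)=1$ for all $C$.

Let $\epsilon$ span the ideal $\ker\chi$, so that $\epsilon^2=\kappa\epsilon$ for some real $\kappa$. Write $a_C=1+g_C\epsilon$ and $U=1+s\epsilon$. If $\kappa=0$, then $s=\sum_Cg_C$. Otherwise $1+\kappa s=\prod_C(1+\kappa g_C)$. Since $u=\lambda(1)+\lambda(\epsilon)s$, the result follows. ∎

The next two examples show that the qualifications in Theorem 3.3 are needed. First, the number of exceptional attributes must grow linearly with $r$.

**Example 3.8:** Let $r\ge3$, and take $n=2r-4$ binary attributes and no edges. Let $u=\sum_{i<j}c_{ij}x_ix_j$, where the $c_{ij}$ are algebraically independent over $\mathbb Q$. Each table is the sum of a function of the row, a function of the column, and a bilinear form of rank at most $n/2$. So $u$ has rank at most $r$.

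Suppose that fixing a set $K$ leaves a function of $m\ge r$ attributes with a factorization of dimension at most $r$. If all the $a_i(0)$ are invertible, put $b_i=a_i(1)a_i(0)^{-1}-1$. Taking second differences gives $c_{ij}=\lambda\big(b_ib_j\prod_la_l(0)\big)$. So the $c_{ij}$ are the off-diagonal entries of a symmetric matrix of rank at most $r$. In general they are a limit of such entries, as we see by replacing each $a_i$ with $a_i+\delta$ and letting $\delta\to0$.

Symmetric $m\times m$ matrices of rank at most $r$ form a variety over $\mathbb Q$ of dimension $\binom{m+1}2-\binom{m-r+1}2$. By algebraic independence, this must be at least $\binom m2$. Hence $\binom{m-r+1}2\le m\le2r$, and so $m\le r+2\sqrt r$. This bound also holds trivially when $m<r$. Therefore

$$|K|\ge r-2\sqrt r-4.$$

So the bound in Theorem 3.5 has the right order. The same is true of Theorem 3.3, from which that bound was derived. ∎

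Second, without regularity even rank one gives no useful bound on the dimension. The example uses expander codes [SS96]. Chandgotia and Meyerovitch [CM16] also separate Markov fields from Gibbs fields by counting parameters.

**Example 3.9:** For a suitable fixed $\Delta\ge8$, there are arbitrarily large $\Delta$-regular graphs such that

$$\big|E(S,T)-\Delta|S||T|/n\big|\le(\Delta/10)\sqrt{|S||T|}\quad\text{for all }S,T,$$

where $E(S,T)$ counts ordered adjacent pairs [HLW06]. Fix a finite field with $q\ge\Delta$ elements. Let $D_v$ be a Reed–Solomon code over it, with coordinates indexed by the edges at $v$ and with $\lceil\Delta/4\rceil$ check symbols. Its nonzero words have more than $\Delta/4$ nonzero coordinates. Call a state *consistent* if the two ends of each edge give it the same symbol. The consistent states form a vector space of dimension at least $n(\Delta/2-\lceil\Delta/4\rceil)\ge n$.

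If a consistent state is nonzero exactly on $T\neq\emptyset$, then $E(T,T)>\Delta|T|/4$, and so $|T|>n/10$. If $A,B$ are apart, then $E(A,B)=0$, so one of them, say $A$, has at most $n/10$ elements. Suppose two consistent states agree on $\partial A$. Their difference on $A$, extended by zero, is consistent, and so must vanish.

Now let $u$ be any function that vanishes off the consistent states. We have shown that each of its tables has at most one nonzero row or at most one nonzero column. So $u$ has rank at most one. These functions form a real vector space of dimension at least $q^n$. On the other hand, a factorization of dimension $k$ depends polynomially on $k^3+O(kn)$ real parameters, including the multiplication table of the algebra. Almost every such $u$ therefore requires dimension $2^{\Omega(n)}$, although the domains and neighborhoods have bounded size. ∎

### 3.1 Computation

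Let the domains be finite. Bacchus and Grove observed that the expectation of an additive utility comes almost free with join tree propagation, provided that each clique of the utility graph lies in a node of the tree. We can now say which other utilities behave in this way.

At an edge of such a join tree, fix the value $z$ of the separator. The remaining attributes fall into two sets $A,B$ that are apart in $G$, and the probability has the form $\varphi(a)\psi(b)$. The contribution of $z$ to expected utility is

$$\sum_{a,b}\varphi(a)\,u(a,b,z)\,\psi(b).\tag{7}$$

Every pair that is apart arises like this, from a join tree with two nodes. A *message of length $k$* is a continuous map from positive vectors $\varphi$ to $\mathbb R^k$ whose value, together with $\psi$, determines (7) for all positive $\psi$. Messages need not be linear. The rank bound in the next proof is in the spirit of [Abe80].

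**Theorem 3.10:** *Consider a family of utilities, each with a graph. Suppose either that the graphs have no edges, or that the utilities are regular and the domains and neighborhoods have bounded size. The following are equivalent.*

*(a) Messages of bounded length exist for all $A,B$ that are apart and all $z$.*

*(b) The ranks are bounded.*

*(c) There are factorizations of bounded dimension.*

*Given such a factorization, expected utility can be computed on any join tree that covers the cliques of $G$, using a bounded multiple of the arithmetic needed to propagate real potentials with the same arguments.*

**Proof:** Let $H$ be the table in (7), and let $s$ be its rank. The coordinates of $\varphi^{\mathsf T}H$ in a basis of the row space form a message of length $s$. Conversely, every message determines $\varphi^{\mathsf T}H$, because the positive vectors $\psi$ span. Take an open piece of an $s$-dimensional affine space of positive vectors on which $\varphi\mapsto\varphi^{\mathsf T}H$ is injective. The message is continuous and injective there, so its length is at least $s$ by invariance of domain. Thus (a) and (b) are equivalent.

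The equivalence of (b) and (c) follows from Proposition 2.4, Corollary 3.4(a) and Theorem 3.5.

Finally, for a probability function $\pi$,

$$\sum_x\pi(x)u(x)=\lambda\Big(\sum_x\pi(x)\prod_Ca_C(x_C)\Big).$$

Join tree propagation is valid over any commutative ring [AM00]. One operation in an algebra of dimension $k$ costs $O(k^3)$ real operations. ∎

For graphs without edges, the covering condition is vacuous. So the utilities that admit bounded messages on *every* probabilistic network are exactly the linear images of products of single-attribute factors in algebras of bounded dimension.

The representation in Theorem 3.6 can also be elicited directly, once $r$ independent rows and columns of each of the two tables are known. Each matrix $M_1(y)$ is determined by $r^2$ utility values. So $O(r^3)$ values give a basis of $R$ among the $p(a)$, the map $\lambda$, and a basis among the $\sigma(c)$.

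Every clique is apart from $A_1$ or from $A_2$. For an assignment $y$ to it, either the numbers $\lambda(U(y)\sigma(c))$ or the numbers $\lambda(U(y)p(a))$ are therefore utility values, and $r$ of them determine $U(y)$. Lemma 2.5 then gives the potentials. In all, $O(r^3+r\sum_C|D_C|)$ assessments suffice, where the sum is over maximal cliques.

## 4 Conclusions and Future Work

The resemblance between product decompositions of probability and additive decompositions of utility has a common source. Both are low-dimensional cases of one theorem, in which a bound on conditional rank produces clique potentials in a commutative algebra. Raising the rank admits many more preferences. Under our hypotheses, and away from a small exceptional set, they are still assembled from sums and products over cliques.

Several questions remain. We do not know the best constant in the bound $3(r-1)$. Absorbing the exceptional attributes in Theorem 3.5 costs a dimension exponential in $r$. We have not determined whether a polynomial suffices, which is the general comparison left open in [RT22]. Example 3.9 relies on expansion, and regularity may be unnecessary on trees or chordal graphs, as positivity is at rank one. Finally, assessed utilities will have low rank only approximately, and it would be valuable to know how the error in Theorem 3.6 depends on the conditioning of its two tables.
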